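# Gateways and percolation between spatial attractors in place-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spontaneous transitions between the maps stored in the place-cell network of Monasson and Rosay are determined for a typical realization of the maps. We treat $N$ neurons, $L=o(N/\log^2N)$ maps of dimension one or two, and positive-definite couplings with finitely many Fourier modes. We assume that the mean-field transition state is a nondegenerate two-bump state, and verify this for explicit couplings in an interval of temperatures. We prove that the connectivity fixes the destination of the first transition and, up to symmetry, its location: they maximize an explicit resemblance between maps. The maps visited by time $t$ form a cluster in a graph of such gateways. When $L\to\infty$ the size of this cluster obeys the Erdős–Rényi laws, with a percolation transition at a critical time. Half of the maps have a twin, with which they flicker before any third map is reached.

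---

In 1996 McNaughton and coworkers suggested that a network storing several spatial maps should slip from one to another where the two happen to look alike [1]. Monasson and Rosay studied such transitions in a Hopfield-like model of the hippocampus [2,3], motivated by the flickering of place-cell representations in rats [4]. With the replica method they found a transition state localized in two maps at once. Their simulations with two maps showed that transitions favor special 'gateway' positions. The averaged free energy, however, gives the same barrier to all pairs of maps and all positions, so it cannot tell where a given network will go. In this paper we answer that question in the two-bump scenario, for an almost extensive number of maps.

Motion across widely distributed barriers is often governed by percolation, as in hopping conduction [5] and in walks on strongly disordered landscapes [6]. There the barriers are postulated to be independent. A transition of percolation type has also been reported in simulations of Potts networks with adaptation [7]. Detailed results on metastability are known for finitely many stored patterns [8], for the random-field Curie–Weiss model [9], and for mean-field diffusions on the circle [10]. Fluctuations of order $\sqrt N$ are known to select equilibrium states from a continuous family [11]. Here the graph of barriers has to be derived from the microscopic dynamics, and each barrier depends on all $L$ maps. To our knowledge, neither gateway selection nor the resulting long-time dynamics has been proved before.

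The model is as follows. Let $D\in\{1,2\}$. In map $\ell$, the place-field centers $x_1^\ell,\dots,x_N^\ell$ are a uniform random ordering of the regular $N$-point lattice in the unit torus $\mathbb T^D$. The maps are independent. Exactly $\lfloor fN\rfloor$ neurons are active ($\sigma_i=1$), the others are silent ($\sigma_i=0$), and

$$E(\sigma)=-\frac1N\sum_{i<j}\sum_{\ell=1}^LK(x_i^\ell-x_j^\ell)\,\sigma_i\sigma_j .$$

Each active–silent pair is exchanged at the Metropolis rate $N^{-1}\min(1,e^{-\beta\Delta E})$, where $\beta=1/T$. We assume that $K$ is an even trigonometric polynomial with Fourier coefficients $\Lambda_k\ge0$. Its constant term is irrelevant and is dropped. Then $K(x-y)=\xi(x)\cdot\xi(y)$, where $\xi:\mathbb T^D\to\mathbb R^d$ has components $\sqrt{2\Lambda_k}\cos2\pi k\cdot x$ and $\sqrt{2\Lambda_k}\sin2\pi k\cdot x$, one pair for each mode $\pm k$. Up to a constant,

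$$E=-\frac N2\sum_\ell|m^\ell|^2,\qquad m^\ell(\sigma)=\frac1N\sum_i\sigma_i\,\xi(x_i^\ell).$$

The *current map* is the one with the largest $|m^\ell|$, with ties broken by index. A *transition* is a change of the current map.

For $z=(z^\ell)\in\ell^2(\mathbb N;\mathbb R^d)$ put $h_z=\sum_\ell z^\ell\cdot\xi(y^\ell)$, with independent uniform $y^\ell\in\mathbb T^D$. At zero load, after the densities are eliminated, the free energy of [2] is

$$\Phi(z)=\tfrac12|z|^2-\min_\eta\Big\{T\,\mathbb E\log\big(1+e^{\beta(h_z-\eta)}\big)+\eta f\Big\}.$$

Let $\eta(z)$ be the minimizer and $p_z=(1+e^{-\beta(h_z-\eta(z))})^{-1}$. The translate $\varphi_a$ of a profile $\varphi\in\mathbb R^d$ is defined by $\varphi_a\cdot\xi(x)=\varphi\cdot\xi(x-a)$.

The two-bump scenario involves two nonzero profiles $\varphi^0$ and $\varphi$. The clump states $\mathrm{CL}^A$ carry a translate of $\varphi^0$ in map $A$ and vanish elsewhere. The transition states $z^{AB}_{a,b}$ carry $\varphi_a$ in $A$ and $\varphi_b$ in $B$ and vanish elsewhere; they form the set $\mathrm{TS}^{AB}$. Let $\Phi_0$ and $\Phi_*$ be the values of $\Phi$ on these two kinds of states, and $\Delta=\Phi_*-\Phi_0$. The *wall* between $A$ and $B$ is the set $\{|z^A|=|z^B|=\max_\ell|z^\ell|\}$. We say that **(H)** holds if these states lie in a ball $|z|<\rho$ and:

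- **(H1)** $\inf_{|z|=\rho}\Phi>\Phi_*$. Every minimizing sequence of $\Phi$ in the ball approaches $\bigcup_A\mathrm{CL}^A$. Every minimizing sequence in the intersection of the ball and the wall approaches $\mathrm{TS}^{AB}$.
- **(H2)** Both kinds of states are stable against the other maps: $\beta\max_k\Lambda_k\,\mathbb E[p_z(1-p_z)]<1$.
- **(H3)** The transition states are critical points. On two-map directions tangent to the wall, the Hessian is nonnegative and vanishes only along translations. There is a Lipschitz two-map path $\gamma(\vartheta)$, $|\vartheta|\le1$, from $\mathrm{CL}^A$ to $\mathrm{CL}^B$, of class $C^2$ near $0$, with $\gamma(0)=z^{AB}_{0,0}$ and $\Phi(\gamma(\vartheta))\le\Phi_*-c\vartheta^2$ for some $c>0$.

These conditions involve neither $N$ nor the realization of the maps. They can hold at arbitrarily low activity.

**Proposition.** *Let $T_c=f(1-f)\max_{k\neq0}\Lambda_k$. Then (H) holds for all $T<T_c$ close enough to $T_c$ in both of the following cases:*

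- *$D=1$, $K(x)=(1+2\cos2\pi x)^2$, and any $f\in(0,1)$;*
- *$D=2$, $K(x)=(5+2\cos2\pi x_1)(5+2\cos2\pi x_2)$, and $0<f(1-f)<1/5$.*

We now define the gateways. Put $\psi(x,y)=\log(1+e^{\beta(\varphi\cdot\xi(x)+\varphi\cdot\xi(y)-\eta_*)})$, where $\eta_*=\eta(z^{AB}_{0,0})$. The *resemblance* of $A$ at $a$ and $B$ at $b$ is

$$\mathcal R_{AB}(a,b)=\frac1{\sqrt N}\sum_i\Big[\psi(x_i^A-a,\,x_i^B-b)-\iint\psi\Big].$$

To leading order in the bump amplitude, this is a multiple of the centered resemblance of [2]. Write $\mathcal R^{\max}_{AB}$ for its maximum. Let $\mathbb G(s)$ be the graph that joins $A$ and $B$ when $\mathcal R^{\max}_{AB}\ge s$, and let $\mathcal C_A(s)$ be the cluster of $A$ in it.

Let $\Omega_A$ be the set of configurations with $|m|\le\rho$ and current map $A$. The network starts from the Gibbs measure conditioned on $\Omega_A$. Let $V(t)$ be the set of maps visited by time $t$, and $\tau_j$ the first time at which $|V|=j$. Put

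$$\omega=\sqrt{(L+\log^2N)\log N}.$$

**Theorem 1.** *Assume (H) and $2\le L=o(N/\log^2N)$. There are deterministic numbers $\Gamma=\beta N\Delta+O(L+\log N)$ and $\lambda=O(\omega/\sqrt N)$ such that the following holds for a set of realizations of probability $1-o(1)$. Fix $\delta>0$ and let $t=\exp(\Gamma-\sqrt Ns)$. Uniformly in $A$ and in $|s|\le\log N$, with probability $1-o(1)$:*

1. *At every transition $B\to B'$ up to time $t$, the vector $m$ is within $\delta$ of some $z^{BB'}_{a,b}$ with $\mathcal R_{BB'}(a,b)\ge s-\lambda$.*
2. *If $[0,t]$ is cut into $\lceil e^\omega\rceil$ equal intervals, the network visits all of $\mathcal C_B(s+\lambda)$ during each one, where $B$ is the current map at the start of that interval.*

*In particular, $\mathcal C_A(s+\lambda)\subset V(t)\subset\mathcal C_A(s-\lambda)$.*

Let $\psi^\circ$ be $\psi$ with the Fourier modes that are constant in $x$ or in $y$ removed. In the next two theorems, probabilities refer to both the maps and the dynamics.

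**Theorem 2.** *Under the assumptions of Theorem 1, let $(B,a,b)$ maximize $\mathcal R_{AB}(a,b)$ for the initial map $A$. With probability $1-o(1)$, the first transition goes to $B$, and*

$$\log\tau_2=\Gamma-\sqrt N\,\mathcal R_{AB}(a,b)+O(\omega).$$

*At that moment $m$ is within $o(1)$ of $z^{AB}_{a,b}$, up to a shift of $(a,b)$ by a period of $\psi^\circ$.*

In the cases of the Proposition there are only finitely many periods.

Let $\mathcal G$ be the centered stationary Gaussian field on $\mathbb T^{2D}$ with covariance $\iint\psi^\circ(x,y)\psi^\circ(x+a,y+b)\,dx\,dy$, and let $\varsigma^2$ be its variance. For $\kappa>0$ define $s(\kappa)$, $t(\kappa)$ and $\Theta$ by

$$\mathbb P\big(\max\mathcal G\ge s(\kappa)\big)=\frac\kappa L,\qquad t(\kappa)=e^{\Gamma-\sqrt Ns(\kappa)},\qquad\Theta=\varsigma\sqrt{\frac N{2\log L}}.$$

Call two maps *twins* if each has a strictly larger $\mathcal R^{\max}$ with the other than with any third map.

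**Theorem 3.** *Assume in addition that $L\to\infty$. Then*

$$\log t(1)=\Gamma-(1+o(1))\,\varsigma\sqrt{2N\log L},\qquad\log\frac{t(\kappa)}{t(1)}=\Theta\,(\log\kappa+o(1)),$$

*and the following hold.*

1. *For each $k\ge1$, $\ \mathbb P(|V(t(\kappa))|=k)\to e^{-\kappa k}(\kappa k)^{k-1}/k!$. These limits sum to one if $\kappa\le1$.*
2. *If $\kappa>1$, let $\theta>0$ solve $1-\theta=e^{-\kappa\theta}$. Then $|V(t(\kappa))|/L$ converges in law to a variable equal to $\theta$ with probability $\theta$, and to $0$ otherwise.*
3. *For $x>0$, $\ \mathbb P(\log(\tau_3/\tau_2)>x\Theta)\to\frac12e^{-x}$. The initial map has a twin with probability tending to $\frac12$. In that case, with probability $1-o(1)$, at least $e^\omega$ transitions between the twins precede $\tau_3$.*

The limit laws do not depend on $K$, $f$, $T$ or $D$. They come from a separation of scales. The crosstalk of the other maps shifts each barrier by $O(L)$, which may far exceed $\sqrt N$. We show that this shift is the same for all pairs up to $O(\omega)$. Our bound on $L$ is exactly the condition $\omega\ll\Theta$.

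The proofs are given in the Supplemental Material. They borrow three ideas: local convexity in the uncondensed directions [12], the use of Gaussian fields in functional inequalities [13], and the comparison of means between wells [14].

These results suggest a test for experiments like [4] with more than two environments. If the transitions follow the two-bump scenario, each map should flicker with a reproducible partner, at reproducible positions, and about half of these preferences should be mutual.

Several questions remain open. The step kernel simulated in [2] is not positive definite and is not covered. We verify (H) only near $T_c$, and we do not treat the one-bump scenario of [2]. For $L\gg N/\log^2N$ we expect unequal well depths to change the exploration of the giant cluster, but we have not proved this.

---

# Supplemental Material

Constants $c,C>0$ do not depend on $N$, $L$ or the maps. The estimates of Sections I–IV hold on one event of probability $1-o(1)$, simultaneously for all maps and all pairs of maps. We use the following published results.

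**(T1)** [15] Let $F$ be a function of independent uniform permutations. Suppose that for each $x$ there are weights $c_i^\ell\geq 0$ with $\sum(c_i^\ell)^2\le M^2$ such that $F(x)-F(x')\le\sum c_i^\ell\mathbf 1[x_i^\ell\ne x_i'^\ell]$ for all $x'$. Then $\mathbb P(|F-\mathbb EF|>uM)\le Ce^{-cu^2}$. This applies to convex $M$-Lipschitz functions of the vectors $\xi(x_i^\ell)$.

**(T2)** [16] The same bound holds for $M$-Lipschitz functions of independent uniform points of $\mathbb T^D$.

**(T3)** [17] For $D\le2$, the squared $W_2$ distance between the empirical measure of $N$ independent uniform points and the uniform measure has mean at most $C\log N/N$.

**(T4)** [18] If $\pi$ is a product Bernoulli measure conditioned on its sum, then
$$\mathrm{Var}_\pi g\le N^C\sum\min(\pi(\sigma),\pi(\sigma'))\,(g(\sigma)-g(\sigma'))^2,$$
where the sum runs over pairs differing by one exchange.

**(T5)** [19] A sum of independent centered vectors in $\mathbb R^j$, each of norm at most $M$, can be coupled to a centered Gaussian vector of the same covariance so that their distance exceeds $\epsilon$ with probability at most $Cj^Ce^{-\epsilon/(Cj^CM)}$.

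## I. Free energy of the finite network

Let $\Xi$ be the $N\times dL$ matrix with rows $(\xi(x_i^\ell))_\ell$, so that $m=\Xi^{\mathsf T}\sigma/N$. We use the unnormalized Gibbs weight $\mu(\sigma)=e^{\beta N|m|^2/2}$. In every dimension we normalize Lebesgue measure so that $\int e^{-\beta N|z|^2/2}dz=1$.

Given $\sigma$, draw a Gaussian vector $z$ with mean $m(\sigma)$ and covariance $(T/N)\,\mathrm{Id}$. The joint weight is $\exp(-\beta N|z|^2/2+\beta\sigma\cdot\Xi z)$. Let $w(z)$ be its marginal density, $W$ the corresponding measure, and $\mu_z$ the conditional law of $\sigma$. Define

$$S(h)=\min_\eta\Big\{T\sum_i\log(1+e^{\beta(h_i-\eta)})+\eta\lfloor fN\rfloor\Big\},\qquad\Phi_N(z)=\tfrac12|z|^2-\frac{S(\Xi z)}N.$$

The function $S$ is convex. Its gradient is the vector $p_i=(1+e^{-\beta(h_i-\eta)})^{-1}$ at the optimal $\eta$. With $\chi_i=p_i(1-p_i)$, its Hessian is $\beta(\mathrm{diag}\,\chi-\chi\chi^{\mathsf T}/\sum_i\chi_i)$, of norm at most $\beta/4$.

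The law $\mu_z$ is that of independent Bernoulli($p_i$) variables conditioned on their sum being equal to its integer mean. This is the most likely value of the sum [20], so it has probability at least $1/(N+1)$. Hence

$$(N+1)^{-1}e^{-\beta N\Phi_N}\le w\le e^{-\beta N\Phi_N}.\tag{1}$$

We realize each map by matching independent uniform points $y_i^\ell$ optimally to the lattice, breaking ties at random. By exchangeability the resulting ordering is uniform. The cost $d_\ell=(\sum_i|x_i^\ell-y_i^\ell|^2)^{1/2}$ is 1-Lipschitz in $y$. By (T2) and (T3),

$$\mathbb P\big(d_\ell>C\sqrt{\log N}+u\big)\le Ce^{-cu^2}.\tag{2}$$

The variables $h_z$ are uniformly subgaussian for bounded $z$. Therefore $\eta(z)$ is bounded on balls, and $\Phi$ is smooth with derivatives bounded on balls.

**Lemma 1.** *We have $\|\Xi\|\le C\sqrt N$, in mean and with probability $1-o(1)$. On balls of $\mathbb R^{dL}$ of fixed radius, $\Phi_N-\Phi$ tends to zero uniformly, together with its gradient and its Hessian in operator norm, in probability.*

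*Proof.* Build $\Xi'$ from the $y_i^\ell$. Its rows are independent, centered and uniformly subgaussian, so it satisfies the norm bounds [21]. By (2), $\mathbb E\|\Xi-\Xi'\|\le C\sqrt{L\log N}=o(\sqrt N)$, which gives the first claim.

Let $F(\eta,h,h')$ be continuous, with at most quadratic growth in $(h,h')$. We claim that

$$\frac1N\sum_iF\big(\eta,(\Xi z)_i,(\Xi z')_i\big)-\mathbb EF(\eta,h_z,h_{z'})\to0$$

uniformly over bounded $\eta,z,z'$. Suppose first that $F$ is Lipschitz with compact support, or that $F=(|h|-M)_+^2$. By Cauchy–Schwarz, the average is Lipschitz in the parameters and changes by $o(1)$ when $\Xi'$ replaces $\Xi$. For $\Xi'$ and fixed parameters, a deviation $\epsilon$ has probability at most $e^{-c(\epsilon)N}$ by Bernstein's inequality. A net of size $e^{O(L)}$ concludes.

A general $F$ differs from a compactly supported Lipschitz function by at most $\epsilon+C(|h|-M)_+^2+C(|h'|-M)_+^2$. The mean of this error is uniformly small for large $M$, which proves the claim.

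The optimal $\eta$ now converges uniformly, since the limiting function is uniformly convex in $\eta$ on bounded sets. The value, gradient and Hessian of $\Phi_N$ are expressed through averages of the above form. ∎

It follows that $|m|\le C$ and that $\log w$ is $CN$-Lipschitz on bounded sets. A ball of fixed radius has volume at most $(CN/L)^{dL/2}=e^{o(N)}$. Thus, for subsets $\mathcal A$ of such a ball,

$$W(\mathcal A)\le\exp\big(-\beta N\inf_{\mathcal A}\Phi+o(N)\big).\tag{3}$$

## II. Crosstalk

Select $j=1$ or $2$ maps. Write $z=(u,v)$, where $u$ holds the selected maps and $v$ the others, and split $\Xi=(\Xi_u,\Xi_v)$ accordingly. We abbreviate $\Phi(u,0)$ to $\Phi(u)$. Fix a small $\delta_0$. Let $\mathcal N_1$ and $\mathcal N_2$ be the $\delta_0$-neighborhoods, in $u$-space, of the clump states and the transition states.

Since $\xi$ is centered, at $v=0$ we have

$$\nabla_v\Phi=0,\qquad\nabla_u\nabla_v\Phi=0,\qquad\nabla_v^2\Phi=\mathrm{Id}-\beta\,\mathbb E[p_z(1-p_z)]\,\mathrm{diag}(\Lambda_k).\tag{4}$$

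By (H2) and Lemma 1, $\nabla_v^2\Phi_N\ge c$ for $u\in\mathcal N_j$ and $|v|\le\delta_0$. For a large constant $C_0$ put

$$n=C_0(L+\log^2N),\qquad r=\sqrt{n/N}.$$

Then $\log N\ll\omega\ll n$ and $r\to0$. Define

$$X(u)=\log\int_{|v|\le r}e^{-\beta N[\Phi_N(u,v)-\Phi_N(u,0)]}\,dv.$$

If there are no other maps, $X=0$.

**Lemma 2.** *For $u\in\mathcal N_j$, the same integral over $r<|v|\le\delta_0$ is at most $e^{X(u)-cn}$. There is a deterministic function $Y_j$, invariant under translations and permutations of the selected maps, such that on $\mathcal N_j$*

$$|X-Y_j|\le C\omega,\quad|Y_j|\le C(L+\log N),\quad|\nabla Y_j|\le CNr,\quad\|\nabla^2Y_j\|=o(N).$$

*Proof.* We first prove the last three bounds for $X$ itself. We have $\nabla_v\Phi_N(u,0)=-\Xi_v^{\mathsf T}p/N$, with $p$ independent of $\Xi_v$. Its mean square norm is at most $CL/N$, because $\xi$ sums to zero on the lattice. Its norm is convex and $N^{-1/2}$-Lipschitz in $\Xi_v$. By (T1) and a union bound over the selected maps and a polynomial net of $u$, this norm is at most $Cr_0$, where $r_0^2=(L+\log N)/N$. Consequently

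$$c|v|^2-Cr_0^2\le\Phi_N(u,v)-\Phi_N(u,0)\le C|v|^2+Cr_0^2\qquad(|v|\le\delta_0).$$

Gaussian integration gives $|X|\le C(L+\log N)$. It also gives the first claim, if $C_0$ is large.

Let $\langle\cdot\rangle$ be the average associated with the integral defining $X$. Then

$$\nabla X=-\beta N\langle\nabla_u\Phi_N(u,v)-\nabla_u\Phi_N(u,0)\rangle=O(Nr),$$

$$\nabla^2X=-\beta N\langle\nabla_u^2\Phi_N(u,v)-\nabla_u^2\Phi_N(u,0)\rangle+\beta^2N^2\,\mathrm{Cov}(\nabla_u\Phi_N).$$

The first term of $\nabla^2X$ is $o(N)$ by Lemma 1. By strong convexity, $\langle\cdot\rangle$ has Poincaré constant at most $C/N$. The covariance is therefore at most $(C/N)\sup\|\nabla_u\nabla_v\Phi_N\|^2$, which is $o(1/N)$ by (4).

We next show that $X$ concentrates. Regard it as a function of $h=\Xi_uu$ and $\Xi_v$:

$$X=\log\int_{|v|\le r}\exp\big(-\beta N|v|^2/2+\beta S(h+\Xi_vv)-\beta S(h)\big)dv.$$

It is convex in $\Xi_v$, and its gradient $\beta\langle pv^{\mathsf T}\rangle$ has Frobenius norm at most $\beta\sqrt n$. By (T1), it is within $C\sqrt{n\log N}=O(\omega)$ of its average $\bar X(h)$ over $\Xi_v$.

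The gradient of $X$ in $h$ has norm at most $C\|\Xi_v\|r$, so $\bar X$ is $C\sqrt n$-Lipschitz. By (2), replacing $x$ by $y$ in the selected maps changes $\bar X$ by $O(\omega)$. The resulting function of $y$ is $C\sqrt n$-Lipschitz. By (T2), it is within $O(\omega)$ of its mean $\bar Y(u)$, which is deterministic and invariant. Each failure probability can be made any fixed inverse power of $N$ by increasing the constants. A net and a union bound give $|X-\bar Y|\le C\omega$ uniformly.

Finally, fix one realization and one selection of maps for which all these bounds hold. Let $Y_j$ be the average of its $X$ over the compact symmetry group. This average inherits the bounds on $X$ and its derivatives, and stays within $C\omega$ of $\bar Y$. ∎

## III. Weights of the clumps and of the gateways

Let $\mathcal K_A=\{z^A\in\mathcal N_1,\ |(z^\ell)_{\ell\ne A}|\le r\}$. Define $\mathcal K_A^+$ in the same way, with $\delta_0$ in place of $r$. Let $\mu_A$ be the Gibbs law conditioned on $\Omega_A$.

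**Lemma 3.** *There is a deterministic $\Gamma^0=-\beta N\Phi_0+O(L+\log N)$ such that $\log\mu(\Omega_A)=\Gamma^0+O(\omega)$. If $\mathcal K_A\subset\mathcal K\subset\mathcal K_A^+$ and $0\le g\le1$, then*

$$\mu_A(g)=\frac1{W(\mathcal K)}\int_{\mathcal K}\mu_z(g)\,w(z)\,dz+O(e^{-cn}).$$

*Proof.* Lattice averages of smooth periodic functions equal their integrals up to $O(N^{-10})$. So $N\Phi_N(u,0)=N\Phi(u)+O(1)$ for a single map. By (1) and Lemma 2, $\log W(\mathcal K_A)=\Gamma^0+O(\omega)$, where

$$\Gamma^0=\log\int_{\mathcal N_1}e^{-\beta N\Phi+Y_1}du=-\beta N\Phi_0+O(L+\log N).$$

Also $W(\mathcal K_A^+\setminus\mathcal K_A)\le e^{-cn}W(\mathcal K_A)$. It suffices to show that the events $\{\sigma\in\Omega_A\}$ and $\{z\in\mathcal K_A\}$ agree up to relative weight $O(e^{-cn})$.

Fix $\delta'\ll\delta_0$. Given $\sigma\in\Omega_A$, we have $|z-m|\le\delta'$ except with probability $e^{-cN}$. Such a $z$ is far from the clumps of the other maps. If it lies outside $\mathcal K_A^+$, then $\Phi(z)\ge\Phi_0+c$ by (H1), and these points are negligible by (3).

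Conversely, let $z\in\mathcal K_A$. Under the product Bernoulli law, $m$ has mean $z-\nabla\Phi_N(z)$, which is within $C\delta_0$ of $\mathrm{CL}^A$. By Hoeffding's inequality and a net, $m$ is within $\delta_0$ of this mean except with probability $e^{-cN}$. Conditioning on the sum costs at most a factor $N+1$. Thus $\mu_z(\Omega_A)\ge1-e^{-cN}$. ∎

Now select two maps $A,B$, and put $U(u)=\int_{|v|\le r}w(u,v)\,dv$. Let $\nu_u$ be the probability measure with density $w(u,\cdot)/U(u)$ on this ball, and let $C_P(u)$ be its Poincaré constant.

**Lemma 4.** *There is a deterministic $\Gamma^*=-\beta N\Phi_*+O(L+\log N)$ with the following properties.*

*(a) If $u\in\mathcal N_2$ and $(\varphi_a,\varphi_b)$ is the nearest transition state, then*
$$\log U(u)\le\Gamma^*+\sqrt N\,\mathcal R_{AB}(a,b)+C\omega+CN(|u^A|-|u^B|)^2.$$

*(b) Any point $u$ within $2\delta_0$ of $\mathrm{CL}^A$ can be joined to any point within $2\delta_0$ of $\mathrm{CL}^B$ by a path of length at most $C$ on which*
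$$(1+C_P)/U\le\exp\big(-\Gamma^*-\sqrt N\,\mathcal R^{\max}_{AB}+C\omega\big).$$

*Proof.* Define $\mathcal R(u)$ like $\mathcal R_{AB}(a,b)$, with $u$ and $\eta(u)$ in place of $(\varphi_a,\varphi_b)$ and $\eta_*$. By (T1) and a net, $\mathcal R$ and its gradient are $O(\sqrt{\log N})$ on bounded sets. In the same way, the function minimized in $S(\Xi_uu)$ has derivative $O(\sqrt{N\log N})$ at $\eta(u)$. Its second derivative is at least $cN$ nearby, so evaluating it at $\eta(u)$ costs $O(\log N)$. With (1) and Lemma 2 we obtain, on $\mathcal N_2$,

$$\log U=-\beta NF+\sqrt N\,\mathcal R+O(\omega),\qquad F=\Phi-\frac{Y_2}{\beta N}.\tag{5}$$

We now locate the saddle of $F$. Let $u_*=(\varphi,\varphi)$, and let $\Sigma$ be the affine space through $u_*$ orthogonal to its translation orbit. By (H3), the Hessian of $\Phi|_\Sigma$ at $u_*$ is positive definite on the hyperplane orthogonal to $(\varphi,-\varphi)$ and has a negative direction. It is therefore invertible.

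By the bounds on $Y_2$, the function $F|_\Sigma$ has a unique critical point $u_N$ near $u_*$, and $|u_N-u_*|\le Cr$. By uniqueness, $u_N$ is fixed by the exchange of $A$ and $B$, so it lies on the wall. By translation invariance, $\nabla F(u_N)=0$. Positivity on the hyperplane and Taylor's formula give

$$F(u)-F(u_N)\ge c|u-u_N|^2-C(|u^A|-|u^B|)^2\qquad(u\in\Sigma,\ |u-u_*|\le\delta_0).\tag{6}$$

Put $\Gamma^*=-\beta NF(u_N)$. The numbers $F(u_N)$ and $\Phi_*$ are the minima of $F$ and $\Phi$ on the wall within $\mathcal N_2$. The bound on $|Y_2|$ thus gives the stated size of $\Gamma^*$.

For (a), translate $u$ by $(-a,-b)$ into $\Sigma$, and let $\varrho$ be its distance from $u_N$ after translation. Then $\mathcal R(u)\le\mathcal R_{AB}(a,b)+C\sqrt{\log N}(\varrho+r)$. Combine this with (5), (6) and

$$C\sqrt{N\log N}\,(\varrho+r)-cN\varrho^2\le C'\omega.\tag{7}$$

For (b), take $(a,b)$ maximizing $\mathcal R_{AB}$, and translate the path $\gamma+u_N-u_*$ by $(a,b)$. Complete it with short segments and with arcs of the clump orbits.

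For a small fixed $\vartheta_0$, the central part $|\vartheta|\le\vartheta_0$ satisfies $F\le F(u_N)-c\vartheta^2$. Indeed, the derivative of $F$ along the path vanishes at $0$, and its second derivative is within $o(1)$ of that of $\Phi\circ\gamma$. On this part, (5) and (7) give $\log U\ge\Gamma^*+\sqrt N\mathcal R_{AB}^{\max}-C\omega$. Convexity and (1) give $C_P\le N^C$.

On the rest of the path, $\Phi\le\Phi_*-c$. The oscillation of $\log w(u,\cdot)$ on the ball is $O(Nr)=o(N)$, and the ball has volume at least $1/2$. Comparison with the uniform measure gives $C_P\le e^{o(N)}$ and $\log U\ge-\beta N\Phi-o(N)$. This is more than enough. ∎

## IV. Dynamics: proof of Theorem 1

Put $\Gamma=\Gamma^0-\Gamma^*$ and $\lambda=C_1\omega/\sqrt N$, with $C_1$ large. Let $\Omega=\bigcup_A\Omega_A$. We may assume $\delta\le\delta_0$.

*Closed gateways.* The total jump rate is at most $N$, and $\mu$ is reversible. Hence, for any set $\mathcal D$,

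$$\mathbb P_{\mu_A}(\mathcal D\text{ is hit by time }t)\le(1+Nt)\,\frac{\mu(\mathcal D)}{\mu(\Omega_A)}\le\mu(\mathcal D)\,e^{-\Gamma^*-\sqrt Ns+C\omega}.\tag{8}$$

Given $\sigma$, with probability at least $1/2$,

$$|z-m|\le Cr,\qquad\max_\ell|z^\ell-m^\ell|\le C\sqrt{\log N/N}.\tag{9}$$

So $\mu(\mathcal D)$ is at most twice the $W$-weight of the points $z$ that satisfy (9) for some $\sigma\in\mathcal D$.

An exchange changes each $m^\ell$ by $O(1/N)$. To leave $\Omega$, the chain must therefore hit $\mathcal D_0=\{||m|-\rho|\le r\}$. By (H1) and (3), $\mu(\mathcal D_0)\le e^{-\beta N\Phi_*-cN}$.

Let $\mathcal D_{BB'}$ consist of the $\sigma\in\Omega$ with two properties:

- $|m^B|$ and $|m^{B'}|$ are both at least $\max_\ell|m^\ell|-C/N$;
- $m$ is farther than $\delta$ from every $z^{BB'}_{a,b}$ with $\mathcal R_{BB'}(a,b)\ge s-\lambda$.

Consider a corresponding $z$ satisfying (9). It is within $o(1)$ of the wall in the ball. The points at distance at least $\delta/2$ from $\mathrm{TS}^{BB'}$ have total weight at most $e^{-\beta N\Phi_*-c(\delta)N}$, by (H1) and (3). For the other points, the nearest transition state is within $\delta$ of $m$, so its resemblance is below $s-\lambda$. Lemmas 2 and 4(a) now give

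$$\mu(\mathcal D_{BB'})\le\exp\big(\Gamma^*+\sqrt N(s-\lambda)+C\omega\big).$$

Sum (8) over $\mathcal D_0$ and all pairs. For large $C_1$, with probability $1-o(1)$ the chain stays in $\Omega$ and statement 1 holds.

*Open gateways.* The Dirichlet form is

$$\mathcal E(g)=\frac1N\sum\min(\mu(\sigma),\mu(\sigma'))\,(g(\sigma)-g(\sigma'))^2,$$

summed over unordered pairs differing by one exchange. For $0\le g\le1$ put $G(z)=\mu_z(g)$ and $\mathsf V(z)=\mathrm{Var}_{\mu_z}g$. Then $\nabla G=\beta N\,\mathrm{Cov}_{\mu_z}(g,m)$, so $|\nabla G|^2\le CN^2\mathsf V$.

The integral of a minimum is at most the minimum of the integrals. Thus (T4) gives $\int\mathsf Vw\,dz\le N^C\mathcal E(g)$. Moving a bounded $u$ by $1/N$ changes every joint weight by a bounded factor, and hence also $\mathsf Vw$. Since $u$ has bounded dimension, we obtain the pointwise bound

$$U(u)\,\nu_u(\mathsf V)\le N^C\mathcal E(g).$$

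Let $\bar G(u)=\nu_u(G)$. Its gradient is $\nu_u(\nabla_uG)+\mathrm{Cov}_{\nu_u}(G,\nabla_u\log w)$. By Cauchy–Schwarz and the Poincaré inequality for $\nu_u$,

$$|\nabla\bar G(u)|^2\le N^C\,\frac{1+C_P(u)}{U(u)}\,\mathcal E(g).$$

Integrate along the paths of Lemma 4(b). Average over their endpoints using Lemma 3, with $\mathcal K=\{u^A\in\mathcal N_1,\ |u^B|\le r,\ |v|\le r\}$ and its analogue for $B$. For every pair $A,B$ this yields

$$|\mu_A(g)-\mu_B(g)|\le\Big(e^{-\Gamma^*-\sqrt N\mathcal R^{\max}_{AB}+C\omega}\,\mathcal E(g)\Big)^{1/2}+Ce^{-cn}.\tag{10}$$

Let $t'=t/\lceil e^\omega\rceil$, and let $\tau$ be the hitting time of $\Omega_{B'}$. The function $g(\sigma)=\mathbb E_\sigma e^{-\tau/t'}$ minimizes $\mathcal E(g)+\mu(g^2)/t'$ among functions equal to $1$ on $\Omega_{B'}$. Comparison with $\mathbf 1_\Omega$ gives

$$\mathcal E(g)\le N\mu(\mathcal D_0)+\mu(\Omega)/t'\le e^{\Gamma^*+\sqrt Ns+C\omega}.$$

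If $B'\in\mathcal C_B(s+\lambda)$, sum (10) along a path of at most $L$ edges from $B$ to $B'$. Since $\mu_{B'}(g)=1$,

$$\mathbb P_{\mu_B}(\tau>t')\le2\big(1-\mu_B(g)\big)\le e^{C\omega}\big(e^{-\sqrt N\lambda/2}+e^{-cn}\big).$$

At any fixed time, the law of the chain is at most $\mu/\mu(\Omega_A)$. On $\Omega_B$ this is at most $e^{C\omega}\mu_B$, by Lemma 3. Apply the Markov property at the start of each interval, and sum over intervals and over $B,B'$. The total is $o(1)$, since $C_1$ is large and $\omega\ll n$. This proves statement 2. ∎

## V. The graph of gateways

The variance $\varsigma^2$ is positive. Indeed, the mixed derivative $\nabla_x\nabla_y\psi$ is a positive function times $\nabla(\varphi\cdot\xi)(x)\otimes\nabla(\varphi\cdot\xi)(y)$, so $\psi^\circ\ne0$.

**Lemma 5.** *For a fixed number of distinct pairs $e$, the fields $\mathcal R_e$ can be coupled with independent copies $\mathcal G_e$ of $\mathcal G$ so that $\|\mathcal R_e-\mathcal G_e\|_\infty\le N^{-1/4}$, except with probability smaller than every power of $1/N$.*

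*Proof.* The modes of $\psi-\psi^\circ$ contribute only lattice quadrature errors. In the sum $\sum_i\psi^\circ(x_i^A-a,x_i^B-b)$, we replace $x^A$ by $y^A$, and then $x^B$ by $y^B$.

Given $(x^A,y^A)$, the first change is a function of the permutation $x^B$. Its mean is negligible, and (T1) applies with $M=Cd_A$. Given $(x^B,y^B)$, the second change is a sum of independent centered terms bounded by $C|x_i^B-y_i^B|$. By (2), Hoeffding's inequality and a net, both changes are $O(\log^2N)$ uniformly in $(a,b)$, except with probability $e^{-c\log^2N}$.

Since $\psi$ is analytic, Fourier modes beyond $\log^2N$ are negligible, in the sum and in $\mathcal G$. The remaining coefficients of all the fields form a sum of $N$ independent centered vectors. Their dimension is at most $\log^CN$ and their norm is at most $N^{-1/2}\log^CN$. Distinct pairs are uncorrelated, because $\psi^\circ$ integrates to zero in each variable. Apply (T5) with $\epsilon=N^{-1/3}$. ∎

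Write $q(s)=\mathbb P(\max\mathcal G\ge s)$ as the tail of a standard normal variable at $\zeta(s)$. Ehrhard's inequality [22] shows that $\zeta$ is concave. Borell's inequality [16] and the one-point lower bound give $\zeta(s)\sim s/\varsigma$. Hence the one-sided derivatives of $\zeta$ tend to $1/\varsigma$, and

$$q(s+x/s)/q(s)\to e^{-x/\varsigma^2}\qquad(s\to\infty),\tag{11}$$

locally uniformly in $x$.

**Proof of Theorem 3.** The asymptotics of $t(\kappa)$ follow from $\zeta(s)\sim s/\varsigma$ and (11). Give each pair $e$ the label $\kappa_e=Lq(\mathcal R_e^{\max})$. Then $\mathbb G(s(\kappa))$ consists of the pairs with label at most $\kappa$. The condition $L=o(N/\log^2N)$ implies $\lambda\sqrt{\log L}\to0$. Thus shifting $s(\kappa)$ by $O(\lambda)$ changes $\kappa$ by $o(1)$.

By Lemma 5 and (11), for any fixed graph $H$ and fixed $x_e>0$,

$$\mathbb P(\kappa_e\le x_e\text{ for all }e\in H)=(1+o(1))\prod_{e\in H}\frac{x_e}L.\tag{12}$$

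By exchangeability this is uniform over the copies of $H$.

*Finite clusters.* Condition on the presence in $\mathbb G(s(\kappa))$ of a given forest on $k$ maps. By (12), the number of further edges touching it has $j$-th factorial moment tending to $(\kappa k)^j$. It is therefore asymptotically Poisson. Clusters of size $k$ that contain $A$ and a cycle have probability $O(1/L)$. Cayley's formula gives

$$\mathbb P\big(|\mathcal C_A(s(\kappa))|=k\big)\to\frac{k^{k-2}\kappa^{k-1}}{(k-1)!}\,e^{-\kappa k}.\tag{13}$$

The same computation with two roots shows that the fraction of maps in clusters of size $k$ converges in probability to this value. The values (13) sum to $1-\theta(\kappa)$, where $\theta(\kappa)$ is the survival probability of a Poisson($\kappa$) branching process. Theorem 1 and continuity in $\kappa$ prove statement 1.

*The giant cluster.* Let $\kappa>1$. By the previous step, the largest cluster has size at most $(\theta+o(1))L$. For the lower bound, set aside $\epsilon L$ maps and reveal the others. For any fixed $k_0$, at least $((1-\epsilon)\theta((1-\epsilon)\kappa)-o(1))L$ revealed maps lie in revealed clusters of size at least $k_0$. Call these clusters large.

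Let $\pi_{AB}$ be the conditional probability that a fresh map is adjacent to both $A$ and $B$. Apply (12) to a path of length two and to a four-cycle. This gives $\mathbb E\pi_{AB}\sim(\kappa/L)^2$ and $\mathbb E\pi_{AB}^2\sim(\kappa/L)^4$. Therefore

$$\sum_{A\ne B}\big|\pi_{AB}-(\kappa/L)^2\big|\to0\quad\text{in probability}.$$

Let $Z_{\mathcal S}$ count the neighbors of a fresh map in a revealed set $\mathcal S$, and let $Z$ count all its revealed neighbors. Conditionally on the revealed maps, we obtain $\mathbb E[Z_{\mathcal S}Z_{\mathcal S'}]\ge\kappa^2\epsilon^2/2$, simultaneously for all disjoint $\mathcal S,\mathcal S'$ of size at least $\epsilon L$. By (12) and Markov's inequality, the conditional mean of $Z^4$ is at most $M$ with probability at least $1-C/M$. By Cauchy–Schwarz, a fresh map then joins $\mathcal S$ to $\mathcal S'$ with probability at least $c_1=\kappa^4\epsilon^4/(4M)$.

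The fresh maps are independent, and the large clusters can be split into two groups in at most $2^{L/k_0}$ ways. Choose $k_0>1/(c_1\epsilon)$. With conditional probability $1-o(1)$, every split with at least $\epsilon L$ maps on each side is joined. For small $\epsilon$, one cluster then contains all but $\epsilon L$ of the maps in large clusters.

Letting $M\to\infty$ and then $\epsilon\to0$ shows that the largest cluster has size $(\theta+o(1))L$. By exchangeability it contains $A$ with probability tending to $\theta$. By (13), the remaining probability is carried by bounded clusters. Theorem 1 gives statement 2.

*Twins.* Let $\kappa_{(j)}$ be the least $\kappa$ at which the cluster of $A$ has at least $j$ maps. The Poisson computation above gives, for $x\le y$,

$$\mathbb P(\kappa_{(2)}>x)\to e^{-x},\qquad\mathbb P(\kappa_{(2)}\le x,\ \kappa_{(3)}>y)\to xe^{-2y}.$$

Hence $\mathbb P(\kappa_{(3)}>e^x\kappa_{(2)})\to\int_0^\infty e^{-2e^xy}dy=e^{-x}/2$ for $x>0$. By Theorem 1, $\log(\tau_j/t(1))=\Theta(\log\kappa_{(j)}+o(1))$ in probability. This gives the law of $\tau_3/\tau_2$.

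Near ties are unlikely. By (12), the probability that two edges forming a connected graph containing $A$ have labels below $M$ and within $\epsilon$ of each other is $O(M\epsilon)+o(1)$. The map $A$ has a twin exactly when $\kappa_{(3)}>\kappa_{(2)}$, so this event has probability tending to $1/2$. On it, with probability $1-o(1)$, there is a level $s$ for which both clusters $\mathcal C_A(s\pm\lambda)$ equal the pair of twins. Statement 2 of Theorem 1 then gives a transition in each of $\lceil e^\omega\rceil$ intervals before $\tau_3$. ∎

**Proof of Theorem 2.** Let $s_*=\max_B\mathcal R^{\max}_{AB}=O(\sqrt{\log N})$. Apply Theorem 1 at $s=s_*+2\lambda$ and at $s=s_*-\lambda$. This gives the estimate on $\tau_2$. It also shows that the first transition uses a gateway of resemblance at least $s_*-2\lambda$. It remains to show that all such gateways are close to the maximizer, modulo periods. Passing to subsequences, we may assume that $L$ is constant or tends to infinity.

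Suppose $L$ is constant. The limit fields of Lemma 5 form a continuous Gaussian process on a finite union of tori modulo periods. Its increments between distinct points have positive variance, so it almost surely has a unique maximizer [23]. The claim follows from uniform convergence.

Suppose $L\to\infty$. The absence of near ties singles out $B$, and $s_*\sim\varsigma\sqrt{2\log L}$. If two positions are at distance at least $\delta$ modulo periods, the average of $\mathcal G$ at these positions has variance at most $(1-c(\delta))\varsigma^2$. By Borell's inequality, the probability that any such average exceeds $(1-o(1))\varsigma\sqrt{2\log L}$ is $o(1/L)$. Lemma 5 and a union bound over $B$ conclude. ∎

## VI. Proof of the Proposition

Put $\chi=f(1-f)$, $H^\ell=\beta z^\ell\cdot\xi$, and $\|H\|^2=\sum_\ell\int(H^\ell)^2$. The third and fourth Bernoulli cumulants are $\chi(1-2f)$ and $\chi(1-6\chi)$. Expanding $\Phi$ and minimizing over $\eta$ gives

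$$\begin{aligned}\beta(\Phi(z)-\Phi(0))={}&\frac12\sum_{\ell,k}\Big(\frac T{\Lambda_k}-\chi\Big)|\hat H_k^\ell|^2-\frac{\chi(1-2f)}6\sum_\ell\int(H^\ell)^3+\frac{\chi^2}4\|H\|^4\\&-\frac{\chi(1-6\chi)}{24}\sum_\ell\Big[\int(H^\ell)^4-3\|H^\ell\|^4\Big]+O(|z|^5).\end{aligned}$$

Let $T=T_c(1-\epsilon)$. Write $H^\ell=\sqrt\epsilon\,g^\ell+\epsilon\,\tilde g^\ell$, where $g^\ell$ contains the modes $|k|=1$ and $\tilde g^\ell$ the others. Take $\rho=M\sqrt\epsilon$ with $M$ large.

Since $\int(g^\ell)^3=0$, the rescaled function $\epsilon^{-2}\beta(\Phi-\Phi(0))$ is at least $c\|\tilde g\|^2-C$ in the ball. Only bounded $(g,\tilde g)$ therefore matter. On bounded sets, the rescaled function converges in $C^2$ to a polynomial $P$. Completing the square in $\tilde g$, with $t_\ell=\|g^\ell\|^2$ and $t=\sum_\ell t_\ell$, we find

$$P=-\frac\chi2t+\frac{\chi^2}4t^2-\sum_\ell Q(g^\ell)+c_2\sum_\ell\|\tilde g^\ell-\mathsf b(g^\ell)\|^2.$$

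Here $c_2>0$, and $\mathsf b$ is quadratic and commutes with translations.

For $D=1$ we have $\Lambda_1/\Lambda_2=2$, so $c_2=\chi/2$ and

$$Q(g)=\frac\chi{16}\big[(1-4\chi)-(1-6\chi)\big]\|g\|^4=\frac{\chi^2}8\|g\|^4.$$

For $D=2$ we have $\Lambda_{(1,0)}/\Lambda_{(1,1)}=5$, so $c_2=2\chi$. Let $e_1,e_2$ be the squared norms of the parts of $g$ that depend on $x_1$ and on $x_2$. Then

$$Q(g)=\frac{\chi(1-4\chi)}8e_1e_2-\frac{\chi(1-6\chi)}{16}(e_1^2+e_2^2)=\frac{\chi^2}{16}\|g\|^4-\frac{\chi(1-5\chi)}{16}(e_1-e_2)^2.$$

In both cases $Q$ attains its maximum $q_0\in(0,\chi^2/4)$ on the unit sphere, nondegenerately, along a single translation orbit. After minimizing over shapes, $P$ reduces to

$$-\frac\chi2t+\frac{\chi^2}4t^2-q_0\sum_\ell t_\ell^2.$$

We always have $\sum t_\ell^2\le t^2$, with near equality only when one map carries almost all of $t$. On the wall, which in the limit is $t_A=t_B=\max_\ell t_\ell$, we have $\sum t_\ell^2\le t^2/2$. Near equality there requires $t_A=t_B\approx t/2$. This gives (H1) for $P$, with minima that are nondegenerate modulo translations.

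At either minimum, the derivative in $t_\ell$ for an unused map equals $2q_0t_A>0$. So the Hessian is uniformly positive in the directions of the other maps. At fixed $t$, the two-map value lies $q_0(t_A-t_B)^2/2$ below its value on the wall. Transferring all of $t$ to one map and then adjusting $t$ gives the path in (H3).

These properties persist for small $\epsilon$. The argument leading to (6), applied in the rescaled coordinates, produces one-map and symmetric two-map critical orbits of $\Phi$ near those of $P$. By (4) they are critical in the full space. The quadratic bound (6) and its one-map analogue, with the positive directions of the other maps included, give (H1) near these orbits. Uniform convergence gives it elsewhere. Convergence of the Hessians gives (H2) and the Hessian condition in (H3). The path is shifted to the new saddle as in Lemma 4(b), and completed with two short segments. ∎

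At the transition state, $\psi^\circ(x,y)=\chi\epsilon\,g(x)g(y)+O(\epsilon^{3/2})$. Its Fourier support therefore spans $\mathbb R^{2D}$, and its group of periods is finite.

## References

[1] B.L. McNaughton et al., J. Exp. Biol. **199**, 173 (1996).

[2] R. Monasson and S. Rosay, *Transitions between spatial attractors in place-cell networks*, arXiv:1507.05725 (2015).

[3] R. Monasson and S. Rosay, Phys. Rev. E **87**, 062813 (2013); **89**, 032803 (2014).

[4] K. Jezek, E.J. Henriksen, A. Treves, E.I. Moser and M.-B. Moser, Nature **478**, 246 (2011).

[5] V. Ambegaokar, B.I. Halperin and J.S. Langer, Phys. Rev. B **4**, 2612 (1971).

[6] D.L. Stein and C.M. Newman, Phys. Rev. E **51**, 5228 (1995).

[7] E. Russo and A. Treves, arXiv:1203.1067 (2012).

[8] G. Biroli and R. Monasson, arXiv:cond-mat/9804099 (1998); M. Shkolnikov, arXiv:0903.3050 (2009).

[9] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, arXiv:cond-mat/9811331 (1998); A. Bianchi, A. Bovier and D. Ioffe, arXiv:0806.4478 (2008).

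[10] S. Banerjee, arXiv:2610.08755 (2026).

[11] A. Bovier, A.C.D. van Enter and B. Niederhauser, J. Stat. Phys. **95**, 181 (1999).

[12] A. Bovier and V. Gayrard, in *Mathematical Aspects of Spin Glasses and Neural Networks* (Birkhäuser, 1998); M. Talagrand, Probab. Theory Relat. Fields **110**, 177 (1998).

[13] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[14] G. Menz and A. Schlichting, Ann. Probab. **42**, 1809 (2014).

[15] M. Talagrand, Publ. Math. IHÉS **81**, 73 (1995); C. McDiarmid, Combin. Probab. Comput. **11**, 163 (2002).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[17] M. Ajtai, J. Komlós and G. Tusnády, Combinatorica **4**, 259 (1984); L. Ambrosio, F. Stra and D. Trevisan, Probab. Theory Relat. Fields **173**, 433 (2019).

[18] N. Anari, S. Oveis Gharan and A. Rezaei, Proc. 29th Conference on Learning Theory, 103 (2016).

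[19] A.Yu. Zaitsev, Probab. Theory Relat. Fields **74**, 535 (1987).

[20] J.N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

[21] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[22] A. Ehrhard, Math. Scand. **53**, 281 (1983).

[23] J. Kim and D. Pollard, Ann. Statist. **18**, 191 (1990), Lemma 2.6.
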